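\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hull}{\operatorname{c.hull}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Finite Convergence for\\[1mm]
Successive Convex Relaxation Methods on LCP}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:}
Kojima and Tun\c{c}el showed that two successive convex relaxation methods
find the convex hull of the Pardalos--Rosen formulation of a linear
complementarity problem of order $\ell$ within $\ell$ iterations.
We give a short proof. A valid inequality is relaxed by $\ell$ penalty
terms, and a one-line identity shows that each iteration removes one term.
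Their companion theorem, on a method that strengthens facet inequalities by
linear programming, is false as stated. We give an instance on which that
method never moves, correct the method, and obtain the bound $\ell$ from
the same penalty argument.

\section{Introduction, SCRMs and the convergence statements}

Given $M\in\R^{\ell\times\ell}$ and $q\in\R^\ell$, the linear
complementarity problem (LCP) asks for $x\ge0$ with $s=Mx+q\ge0$ and
$x_js_j=0$ for all $j$. Kojima and Tun\c{c}el \cite{KT} studied it through
their Successive Convex Relaxation Methods (SCRMs) \cite{KT00}, which
extend the procedures of Lov\'asz and Schrijver \cite{LS}.
Our references to \cite{KT} are to its arXiv version.

The basic convergence result of \cite{KT} is its Theorem 3.2: on the
formulation of Pardalos and Rosen \cite{PR}, both the semi-infinite LP
method and the SDP method stop within $\ell$ iterations. Sections 2 and 3
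prove it in full. Theorem 4.2 of \cite{KT} claims the same bound for a
third method. Section 4 refutes that claim and proves a corrected one.

We write $e_i$ for unit vectors, $e$ for the all-ones vector, and $\hull$
for the convex hull. A vector $u\in\R^{1+n}$, with coordinates numbered
from $0$, is identified with the affine function
$u(v)=u_0+\sum_{i=1}^n u_iv_i$ on $\R^n$. To a relaxation
$C_k\subseteq\R^n$ we attach the cone
\[
\K_k=\{\lambda(1,v):\lambda\ge0,\ v\in C_k\}.
\]
Its dual cone $\K_k^*$ consists of the affine functions that are
nonnegative on $C_k$.

Let $C_0\subset\R^n$ be compact and convex, let $n=m+\ell$, and put
\[
F=\{v\in C_0: v_{m+1},\dots,v_n\in\{0,1\}\}.
\]
For a set $D_0$ of unit vectors in $\R^n$, let $\T_0^*$ be the convex cone
generated by the affine functions
\begin{equation}\label{gen}
v\mapsto \max\{d^Tv':v'\in C_0\}-d^Tv,\qquad d\in D_0 .
\end{equation}
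All of them are nonnegative on $C_0$. In terms of the sets $C_k$,
Algorithms 1.1H and 1.2H of \cite{KT} read as follows.

\begin{algorithm}[LP method]\label{lp}
For $k=0,1,\dots$, stop if $C_k=\hull(F)$. Otherwise let $C_{k+1}$ be the
set of $v\in C_0$ for which some symmetric matrix $Y$ of order $1+n$
satisfies
\begin{equation}\label{Y}
\begin{gathered}
Ye_0=(1,v),\qquad Y_{ii}=Y_{i0}\quad(m<i\le n),\\
t^TYw\ge0\quad\text{for all } t\in\T_0^*,\ w\in\K_k^* .
\end{gathered}
\end{equation}
\end{algorithm}

\begin{algorithm}[SDP method]\label{sdp}
Proceed as in Algorithm \ref{lp}, with $Y$ also required to be positive
semidefinite.
\end{algorithm}

\section{An exact penalty for complementarity constraints}

Both formulations of LCP considered below have a feasible region of the
form
\begin{equation}\label{F}
F=\{v\in C_0: a_j(v)\,b_j(v)=0,\ j=1,\dots,\ell\},
\end{equation}
where $C_0$ is a polytope and the affine functions $a_j,b_j$ are
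nonnegative on $C_0$.

\begin{lemma}\label{pen}
Let $C_1,\dots,C_\ell\subseteq\R^n$. Suppose that for every
$j\in\{1,\dots,\ell\}$, every affine function $g$ and every $\tau\ge0$,
\begin{equation}\label{rule}
g+\tau a_j\ge0\ \text{ and }\ g+\tau b_j\ge0\ \text{ on } C_{j-1}
\quad\Longrightarrow\quad g\ge0\ \text{ on } C_j .
\end{equation}
Then $C_\ell\subseteq\hull(F)$.
\end{lemma}

\begin{proof}
Since $F$ is compact, it is enough to show that an affine function $f$
that is nonnegative on $F$ is nonnegative on $C_\ell$. Consider the
$2^\ell$ functions
\[
f+\tau(y_1+\dots+y_\ell),\qquad y_j\in\{a_j,b_j\}.
\]
At a vertex of $C_0$, either $y_1+\dots+y_\ell>0$, or the vertex lies in
$F$ and $f\ge0$ there. So for one large $\tau$, all these functions are
nonnegative at all vertices, and hence on $C_0$. By \eqref{rule} and
induction on $j$, all the functions $f+\tau(y_{j+1}+\dots+y_\ell)$ are
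nonnegative on $C_j$. Take $j=\ell$.
\end{proof}

The ingredients of the lemma are old. Exact concave penalties for 0-1
constraints go back to Raghavachari \cite{Ra}, and
$\sum_j\min(x_j,s_j)$ is a standard error function for LCP; see
Mangasarian \cite{Ma}. Deduction rules of the type \eqref{rule}, and their
completeness, are due to Blair \cite{Bl} for 0-1 problems and to Jeroslow
\cite{Je} for complementarity constraints. Such a rule also occurs in
Section 4 of \cite{KT}. Lemma \ref{pen} is a completeness statement of
this kind, with the iterations counted.

\section{SCRMs applied to the mixed 0-1 formulation of LCP}

The Pardalos--Rosen formulation maximizes $\alpha$ over the points
$v=(\alpha,x,z)$ of the polytope
\[
C_0=\{(\alpha,x,z):\ 0\le Mx+q\alpha\le e-z,\ \ 0\le x\le z,\ \
0\le\alpha\le1\}
\]
that have $z\in\{0,1\}^\ell$. Thus $m=\ell+1$ and $z_j=v_{m+j}$, and $F$
has the form \eqref{F} with
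\[
a_j=z_j=e_{m+j},\qquad b_j=1-z_j=e_0-e_{m+j}.
\]
As in \cite{KT}, let $D_0$ be any set of unit vectors containing
$\pm e_{m+1},\dots,\pm e_n$. Both $(0,0,0)$ and $(0,0,e)$ lie in $C_0$, so
$z_j$ has minimum $0$ and maximum $1$ on $C_0$. Hence $a_j$ and $b_j$ are
among the generators \eqref{gen} of $\T_0^*$.

\begin{theorem}[{\cite[Theorem 3.2]{KT}}]\label{main}
For every $M$ and $q$, Algorithms \ref{lp} and \ref{sdp} applied to this
formulation stop after at most $\ell$ iterations.
\end{theorem}

\begin{proof}
Ignore the stopping test; we show $C_\ell=\hull(F)$ for either algorithm.
If $v\in F\cap C_k$, the positive semidefinite matrix $Y=(1,v)(1,v)^T$
satisfies \eqref{Y}. The sets $C_k$ are convex, so they all contain
$\hull(F)$.

For the opposite inclusion we check \eqref{rule}. Let $g+\tau a_j$ and
$g+\tau b_j$ lie in $\K_{j-1}^*$, and let $v\in C_j$ have matrix $Y$. We
have $a_j+b_j=e_0$ and $a_j^TYb_j=Y_{m+j,0}-Y_{m+j,m+j}=0$. Since $Y$ is
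symmetric,
\begin{equation}\label{id}
g(v)=(a_j+b_j)^TYg=b_j^TY(g+\tau a_j)+a_j^TY(g+\tau b_j)\ \ge\ 0
\end{equation}
by \eqref{Y}. Lemma \ref{pen} now gives $C_\ell\subseteq\hull(F)$.
\end{proof}

The closest earlier proofs are those of Lov\'asz and Schrijver \cite{LS},
Balas, Ceria and Cornu\'ejols \cite{BCC}, and \cite{KT}. They follow the
sequential convexification of Balas \cite{Ba}. One first shows that a point
of $C_{k+1}$ splits into points on two faces of $C_k$. One then shows that
convexification commutes with restriction to a face, and finally one
inducts over unions of faces. (For a recent general treatment of
restriction to faces, see Cornu\'ejols and Patil \cite{CP}.)

Identity \eqref{id} is the dual counterpart of the splitting step, and it
is read directly from the constraints that define the methods. The step
about faces is no longer needed, because the penalty is chosen once, on
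$C_0$. We also never pass from $t^TYw\ge0$ to $Yt\in\K_k$, so we need
neither the bipolar theorem nor the closedness of the intermediate
relaxations.

\section{SCRMs applied to LCP without 0-1 variables}

The second formulation in \cite{KT} uses $v=(x,s,\alpha)$ and the polytope
\[
C_0=\{(x,s,\alpha)\ge0:\ s=Mx+q\alpha,\ \ \rho\ge0\},\qquad
\rho=1-e^Tx-e^Ts-\alpha .
\]
Now $F$ is given by \eqref{F} with $a_j=x_j=e_j$ and
$b_j=s_j=e_{\ell+j}$.

Let $C_k$ be a polytope and $u\in\K_k^*$. To \emph{strengthen $u$ at $j$}
is to solve the linear programs
\[
\begin{array}{ll}
(P_j) & \beta=\min\{u^T\xi:\ \xi\in\K_k,\ \xi_j=1,\ \xi_{\ell+j}=0\},\\[1mm]
(P_{\ell+j}) & \gamma=\min\{u^T\xi:\ \xi\in\K_k,\ \xi_j=0,\
\xi_{\ell+j}=1\},
\end{array}
\]
and to generate constraints as follows. Infeasibility of $(P_j)$ yields
$x_j=0$, and infeasibility of $(P_{\ell+j})$ yields $s_j=0$. If both are
feasible, then $\beta,\gamma\ge0$, and the constraint generated is
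\begin{equation}\label{cut}
u-\beta x_j-\gamma s_j\ge0 .
\end{equation}

Algorithm 4.1 of \cite{KT} starts from the list $\F(C_0)$ of facet
inequalities of $C_0$. It strengthens every member of $\F(C_k)$ at every
$j$, and appends the results to obtain the list $\F(C_{k+1})$ that defines
$C_{k+1}$. Theorem 4.2 of \cite{KT} asserts that $C_\ell=\hull(F)$. This
can fail, and further iterations do not help.

\begin{theorem}\label{counter}
Let $\ell=5$, $M=2ee^T-5I$ and $q=e$. Then Algorithm 4.1 of \cite{KT}
gives $C_k=C_0\ne\hull(F)$ for all $k$.
\end{theorem}

\begin{proof}
Here $s_i=\alpha+2e^Tx-5x_i$. The point $\bar v$ given by
\[
x=\tfrac1{30}(2,2,1,0,0),\qquad s=\tfrac1{30}(0,0,5,10,10),\qquad\alpha=0
\]
lies in $C_0$ and has $\rho=0$. The same is true of its copies under
permutations of the five indices.

On $C_0$, each member of $\F(C_0)$ agrees with a nonnegative multiple of
one of the functions $x_i,s_i,\alpha,\rho$. (The multiple zero covers the
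equations, if they are listed.) Fix $j$, and let $u$ be one of these
functions other than $x_j$ and $s_j$. The point $\bar v$ has two indices
with $x_i>0=s_i$ and two with $x_i=0<s_i$. Therefore some copy of $\bar v$
has $u=0$ and $x_j>0=s_j$, and another has $u=0$ and $x_j=0<s_j$. After
homogenizing and scaling, these copies show that both linear programs are
feasible and that $\beta=\gamma=0$. So \eqref{cut} just repeats $u\ge0$.
For $u=x_j$ or $u=s_j$, the pair $(\beta,\gamma)$ is $(1,0)$ or $(0,1)$,
and \eqref{cut} is $0\ge0$. Thus $C_1=C_0$, and $\F(C_1)$ again has the
form just described. By induction, $C_k=C_0$ for all $k$.

Now take a point of $F$ with $\alpha=0$, and let $r$ be the number of its
nonzero coordinates $x_i$. Each of them has $s_i=0$ and so equals
$\frac25e^Tx$. Summing gives $(5-2r)\,e^Tx=0$, whence $x=s=0$. Since
$\alpha\ge0$ on $F$, the origin is the only point of $\hull(F)$ with
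$\alpha=0$. Hence $\bar v\notin\hull(F)$.
\end{proof}

The argument in \cite{KT} breaks at its last step, which claims that one
feasible point of $(P_j)$ is optimal for several facet objectives at once.
In our instance, $s_2$ and $s_3$ each have minimum $0$ in $(P_1)$. But the
constraints $x_1=1$ and $s_1=0$ give $\alpha+2e^Tx=5$, so
$x_2+x_3\le\frac32$ and $s_2+s_3\ge\frac52$. Strengthening a sum of
inequalities can thus give more than strengthening its terms.

To correct the method, we keep the linear programs and change the
inequalities to which they are applied. Put
\[
W_{k,j}=\{(g,\tau):\ \tau\ge0,\ \ g+\tau x_j\in\K_k^*,\ \
g+\tau s_j\in\K_k^*\}.
\]
If $C_k$ is a polytope, this cone is defined by finitely many linear
inequalities, so it is finitely generated.

\begin{algorithm}\label{fixed}
For $k=0,1,\dots$ and each $j$, choose a finite set of generators of
$W_{k,j}$. For each generator $(g,\tau)$, strengthen $u=g+\tau x_j$ at $j$.
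Let $C_{k+1}$ be the polytope obtained by adding all the resulting
constraints to $C_k$.
\end{algorithm}

\begin{theorem}\label{fixedthm}
For every $M$ and $q$, Algorithm \ref{fixed} gives $C_\ell=\hull(F)$.
\end{theorem}

\begin{proof}
Let $v\in F\cap C_k$. If $x_j>0$ at $v$, then $s_j=0$ and $(1,v)/x_j$ is
feasible in $(P_j)$. So the equation $x_j=0$ is not generated, and
$u(v)\ge\beta x_j$. The case $s_j>0$ is symmetric, and if $x_j=s_j=0$ then
\eqref{cut} reads $u(v)\ge0$. Hence no point of $F$ is cut off, and every
$C_k$ contains $\hull(F)$.

Condition \eqref{rule} says that $g\ge0$ on $C_j$ for all
$(g,\tau)\in W_{j-1,j}$. It suffices to check this for a generator. If
$x_j=0$ or $s_j=0$ is generated, then on $C_j$ the function $g$ agrees with
$g+\tau x_j$ or $g+\tau s_j$, and so is nonnegative. Otherwise, with
$u=g+\tau x_j$, every feasible point $\xi$ of $(P_j)$ satisfies
\[
u^T\xi=(g+\tau s_j)^T\xi+\tau\ge\tau .
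\]
So $\beta\ge\tau$, and on $C_j$ we get
$g=u-\tau x_j\ge u-\beta x_j-\gamma s_j\ge0$. Lemma \ref{pen} finishes the
proof.
\end{proof}

The same proof, with infima for minima, applies if every valid inequality
of $C_k$ is strengthened at every $j$. This is the version treated in the
first part of the argument in \cite{KT}. Algorithm \ref{fixed} is a finite
form of it, close to the method of Balas \cite{Ba}. The correction has a
cost: the generators of $W_{k,j}$ must be computed, and the count of
$2\ell\,|\F(C_k)|$ linear programs per iteration given in \cite{KT} no
longer applies.

\end{document}
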